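# Monotone expected learning curves for nonlinear ROC-based prediction metrics

Claude

*Autonomous unpublished manuscript*

## Abstract

Cross-validation evaluates predictors trained on part of a sample, whereas the predictor that is reported is trained on all of it. The practice is conservative provided that additional data do not hurt. We ask whether this can be guaranteed for nonlinear metrics based on the receiver operating characteristic (ROC) curve.

For independent, identically distributed data with a binary outcome, we convert an arbitrary learner into one that returns a randomized score whose expected performance is nondecreasing in the sample size. The guarantee holds under every distribution, simultaneously for all bounded metrics that respect ROC dominance and satisfy a convexity condition at the diagonal. Examples include the area under the curve, sensitivity at every specificity, and the sensitivity-constrained rate of negative prediction (SCRNP) at every sensitivity.

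At each interior point of the curve, the new learner matches the expected performance of the original trained on $n\{1-O(1/\log n)\}$ observations, up to $O(n^{-1/2}\log^{5/2}n)$. The exponent $1/2$ cannot be improved. In contrast, no consistent rule for choosing among a marker, its negative and a constant is monotone for SCRNP. The main result is an existence theorem, with constants too large for practical use.

**Keywords:** prediction; cross-validation; learning curves; monotone learning; AUC; ROC curve

## 1 Introduction

A risk score is rarely used at only one threshold. A screening program may require 95% sensitivity, while a clinic with limited capacity may treat only the highest-risk tenth of its patients. Scores are therefore judged by summaries of the ROC curve. The most familiar is the area under the curve (AUC). Another is the SCRNP, the proportion of the population that can be declared negative while a prescribed proportion of cases is still detected. Both are nonlinear in the distribution of the data.

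Benkeser, Petersen and van der Laan (2020) studied cross-validated (CV) estimation of such metrics. Their scientific target is the performance of the score trained on all observations. Their limit theory concerns a substitute, the average performance of the scores trained within the folds, and they point out that the passage from one to the other is an assumption. A common defense of this assumption is that it errs on the safe side, since the final score has seen more data. That defense requires a *monotone* learner, one whose expected performance never falls as the sample grows. Even empirical risk minimizers can fail to be monotone (Loog et al., 2019).

Several remedies are available for linear metrics. Viering et al. (2020) and Mhammedi (2021) replace the current predictor only when the evidence favors a new one. These methods yield monotonicity with high probability or up to an additive error. Exact monotonicity is more delicate. Devroye et al. (1996, Problem 6.16) conjectured that no universally consistent classifier is monotone, and Pestov (2022) disproved the conjecture. The closest work to ours is that of Bousquet et al. (2022). They showed that any classifier can be made monotone for misclassification error, while remaining within $O\{(\log n/n)^{1/2}\}$ of the original trained on at least $n/30-1$ observations.

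Two difficulties separate these results from ROC-based metrics. First, ROC curves cross, so an update that helps one user of a score can harm another. Second, even a single nonlinear metric resists the existing techniques. When the signal is too weak to detect, exact monotonicity rests on a data-based choice that favors the better option, however small its advantage. For misclassification error, the choice between a classifier and its opposite can be made in this way. For SCRNP we show that the analogous choice cannot.

We resolve both difficulties, provided that scores may be randomized. Theorem 1 turns any learner into one that is monotone in expectation for a large class of ROC-based metrics at once. The guarantee needs no stability of the learner and no smoothness of the distribution. At interior points of the curve, the cost is of order $n^{-1/2}$ up to logarithms, relative to the original learner trained on all but a vanishing fraction of the data. For the new learner, the CV target is never optimistic in expectation. We also obtain a monotone learner on $\mathbb R^d$ that is universally consistent for the optimal ROC curve. To our knowledge, no such learner was previously known.

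The main new tool is a way to cancel the effect of a score. We wrap its values around a circle and cut the circle at the score of a sampled case. This allows a score to receive what is in effect a negative weight.

## 2 Preliminaries

### 2.1 Notation and parameter of interest

We observe independent copies of $(X,Y)\sim P$, where $X$ lies in an arbitrary measurable space $\mathcal X$ and $Y\in\{0,1\}$. We assume throughout that the prevalence $g=\mathrm{pr}(Y=1)$ lies in $(0,1)$ and that all functions are measurable. Let $Q_1$ and $Q_0$ be the laws of $X$ among cases and controls. Write $Qa=\int a\,dQ$, and put
$$Q_\pi=(1-\pi)Q_0+\pi Q_1,\qquad D=Q_0-Q_1 .$$

A *rule* $a:\mathcal X\to[0,1]$ gives the probability of a negative prediction. Its specificity is $Q_0a$ and its sensitivity is $1-Q_1a$.

A *score* $\psi$ assigns to each $x$ a real random variable $\psi(x)$, drawn independently for each subject. Deterministic prediction functions are a special case. The *threshold rules* of $\psi$ are
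$$b(x)=\mathrm{pr}\{\psi(x)<c\}+t\,\mathrm{pr}\{\psi(x)=c\},\qquad c\in[-\infty,\infty],\ t\in[0,1].\tag{1}$$
These rules are totally ordered. The points $(Q_1b,Q_0b)$ trace a continuous nondecreasing path from $(0,0)$ to $(1,1)$, which is the ROC curve up to a reflection. For $\pi,u\in[0,1]$, define the *gain*
$$G^\pi_\psi(u)=\max\{Db:\ b\text{ is a threshold rule of }\psi,\ Q_\pi b=u\}.$$
The constant score has zero gain. The index $\pi$ specifies how the curve is read:

- The specificity at sensitivity $1-u$ is $u+G^1_\psi(u)$.
- The sensitivity at specificity $u$ is $1-u+G^0_\psi(u)$.
- The sensitivity when a fraction $u$ of the population is declared negative is $1-u+(1-g)G^g_\psi(u)$.

We say that $\psi$ *covers* a rule $a$ if some threshold rule $b$ of $\psi$ has $Q_1b\le Q_1a$ and $Q_0b\ge Q_0a$. In that event,
$$G^\pi_\psi(Q_\pi a)\ge Da\quad\text{for every }\pi.\tag{2}$$
To see this, move $b$ along the curve until $Q_\pi b=Q_\pi a$. One of the two inequalities survives the move, and the equality then forces the other. We say that $\psi'$ *dominates* $\psi$ if it covers every threshold rule of $\psi$. This is the usual ROC dominance.

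For fixed $P$, let $\Phi_\psi$ be a prediction metric and $\Phi_\circ$ its value at the constant score. We call $\Phi$ *regular* if it is bounded and satisfies two conditions.

**(M1)** If $\psi'$ dominates $\psi$, then $\Phi_{\psi'}\ge\Phi_\psi$.

**(M2)** There is a finite nonnegative measure $\mu$ on $[0,1]^2$ such that, for every $\psi$,
$$\Phi_\psi\ge\Phi_\circ+\int G^\pi_\psi(u)\,d\mu(\pi,u).$$

Condition (M2) is a weak form of convexity: it asks for a supporting hyperplane at the diagonal only. Examples are given in Section 5.

### 2.2 Cross-validation

A *learner* $\widehat\Psi$ maps a sample of any size $n\ge0$, and possibly a random seed, to a score $\psi_n$. Its performance is $\phi_n=\Phi_{\psi_n}$. Its learning curve is $V(n)=E\phi_n$, where the expectation is over the sample and the seed. It is *monotone* for $\Phi$ if $V$ is nondecreasing under every $P$.

Partition the sample, independently of the data, into $K\ge2$ nonempty folds of sizes $n_1,\dots,n_K$. The CV target $\phi_{n,\mathrm{cv}}$ is the average true performance of the $K$ scores obtained by omitting one fold at a time. Thus
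$$E\phi_n-E\phi_{n,\mathrm{cv}}=\frac1K\sum_{k=1}^K\{V(n)-V(n-n_k)\}.\tag{3}$$
Monotonicity makes this difference nonnegative for every $n$ and $K$.

## 3 Analysis of selection-based learners

The natural way to avoid harm is to let the data decide whether a score should be used, reversed or discarded. Take $\mathcal X=[0,1]$, and call a learner a *selector* if it always returns $x$, $-x$ or the constant score. It may be randomized and may use any estimator of performance. Call it *consistent* if, under every $P$, its expected performance converges to that of the best candidate.

**Proposition 1.** *Fix $\rho\in(0,1)$, and let the metric be the SCRNP at sensitivity $1-\rho$, namely $\Phi_\psi=\rho+(1-g)G^1_\psi(\rho)$. For every consistent selector and every sequence of fold sizes, there are infinitely many $n$ for which some $P$ has $E\phi_{n,\mathrm{cv}}>E\phi_n$. In particular, no consistent selector is monotone.*

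The proof is in Appendix A. Selection probabilities are polynomial in $P$, whereas the set of distributions at which two candidates tie can be a transcendental curve. The extra observations must therefore push the selector the wrong way somewhere.

**Remark on AUC.** This obstruction does not arise for AUC alone. Form the largest available odd number of disjoint case–control pairs, and let each vote for the direction that orders it correctly. Use a coin for ties, or if no pair is available. By Condorcet's jury theorem, following the majority is monotone and consistent for AUC. Proposition 1 shows that monotonicity for SCRNP requires scores outside the library.

## 4 A monotone alternative

We first describe operations on a single score, and then assemble them into a learner. The three lemmas below are proved in Appendix B.

### 4.1 Padding and rotation

For $I=[p,p']\subset[0,1]$, the *padded* score $\psi_I$ gives a subject the lowest possible rank with probability $p$ and the highest with probability $1-p'$. Otherwise it uses $\psi$. Its threshold rules are the constants in $[0,p]\cup[p',1]$ and the rules $p+(p'-p)b$, where $b$ is a threshold rule of $\psi$. Hence
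$$G^\pi_{\psi_I}(u)=(p'-p)\,G^\pi_\psi\!\left(\frac{u-p}{p'-p}\right)\quad(u\in I),\tag{4}$$
and the gain vanishes outside $I$. We write $I(\gamma)=[\gamma,1-\gamma]$ and $\omega(u)=\min(u,1-u)$.

Call a randomly chosen score *safe* if $EG^\pi(u)\ge0$ for all $\pi$ and $u$. Padding preserves safety. By (M2), a safe score has $E\Phi\ge\Phi_\circ$ for every regular metric.

Now let $\psi$ take values in $\{1,\dots,k\}$, and let $\Delta$ be the total variation distance between its laws among cases and controls. Fix $\alpha\in(0,1)$, and let $U$ denote a fresh uniform variable on $[0,1)$. Define $\zeta(x)=U$ with probability $\alpha$, and $\zeta(x)=\psi(x)+U$ otherwise. We regard $\zeta$ as lying on a circle of length $k+1$, on which $[0,1)$ is an uninformative buffer. Cutting the circle at $z$ gives the score $\zeta^z=(\zeta-z)\bmod(k+1)$. We use two random cuts:

- The score $\psi^+$ is cut at a uniform point of the buffer. It has the same threshold rules as $\psi$ padded to $[\tau,\tau+1-\alpha]$, with $\tau$ uniform on $[0,\alpha]$.
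- The score $\psi^-$ is cut at $\psi(X^*)+U$, where $X^*$ is an independent case.

Let $W$ be a statistic, independent of the cuts, with $-\alpha/(1-\alpha)\le W\le1$. Define the random score $R(\psi,\alpha,W)$ as follows. If $W\ge0$, return $\psi^+$ with probability $W$. If $W<0$, return $\psi^-$ with probability $|W|(1-\alpha)/\alpha$. In all other events, return the constant score.

**Lemma 1.** *Let $T^\pi(u)=EG^\pi_{\psi^+}(u)$, and let $p_-$ be the probability that $R=R(\psi,\alpha,W)$ returns $\psi^-$. Then, for all $\pi$ and $u$,*
$$EG^\pi_R(u)\ge E(W)\,T^\pi(u)-2p_-\Delta^2 .$$

Thus $W$ acts as a signed weight, up to an error of second order in $\Delta$.

### 4.2 Safeguarding a score

Fix an integer $\ell\ge100$, and set
$$\epsilon=1/\ell,\qquad m=\lceil160\,\ell^2\log\ell\rceil,\qquad k=\ell+2.\tag{5}$$
Let $\xi$ be a score with values in $\{1,\dots,k\}$. For $1\le c<k$, put
$$D_c=\mathrm{pr}\{\xi(X)\le c\mid Y=0\}-\mathrm{pr}\{\xi(X)\le c\mid Y=1\}.$$
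Evaluate $\xi$ on $m$ independent control–case pairs to obtain $(S_i^0,S_i^1)$, and let $\widehat D_c$ be the empirical version of $D_c$. Put $\varphi=1\{\min_{c<k}\widehat D_c\ge3\epsilon\}$. Let $\bar\varphi$ be the average of $\varphi$ over the $2^m$ ways of swapping labels within pairs.

The *safeguard* of $\xi$ follows one of two branches.

- **Main branch, with probability $1-\epsilon$.** Return $R(\xi,\epsilon,\varphi-\bar\varphi)$, padded to $I(\epsilon)$.
- **Side branch, with probability $\epsilon$.** Draw $c$ uniformly from $\{1,\dots,k\}$ and $\sigma$ uniformly from $[0,1/2)$, and put $\beta=\sigma^2/100$. Let $\xi'$ be the two-valued score that is low with probability $\beta\,\mathrm{pr}\{\xi(x)=c\}$. Return $R(\xi',1/2,1\{S^0_1=c\}-1\{S^1_1=c\})$, padded to $I(\sigma)$.

The *arc rules* of $\xi$ are the rules $x\mapsto\mathrm{pr}\{\xi(x)\in B\}$, where $B$ is a set of cyclically consecutive elements of $\{1,\dots,k\}$, possibly empty or full. There are at most $k^2$ of them.

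**Lemma 2.** *For every $P$ and every such $\xi$:*

*(i) The safeguard is safe.*

*(ii) If $\min_{c<k}D_c\ge4\epsilon$, its law can be written as $(1-2\epsilon)\Pi^++2\epsilon\Pi'$. Here $\Pi^+$ is the law of $\xi^+$, with $\alpha=\epsilon$, padded to $I(\epsilon)$, and $\Pi'$ is the law of a safe score.*

*(iii) Every threshold rule of every realization lies in the convex hull of the arc rules of $\xi$.*

### 4.3 Combining rules into one score

Because ROC curves cross, a new score must approximately cover the convex hull of the available rules, in the sense of Provost and Fawcett (2001). This is a form of omniprediction (Gopalan et al., 2022). The next lemma adapts the game-theoretic method of Okoroafor et al. (2025) and Gibbs and Tibshirani (2025). We claim no novelty for the method.

**Lemma 3.** *Assume (5). Let $\mathcal A$ be a set of at most $m^2$ rules that contains $0$ and $1$. From $m$ independent control–case pairs, one can construct a score $\chi$ with values in $\{1,\dots,\ell\}$ such that, with probability at least $1-m^{-2}$:*

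*(i) For each $a\in\operatorname{conv}\mathcal A$, some threshold rule $b$ of $\chi$ has $Q_1b\le Q_1a+2\epsilon$ and $Q_0b\ge Q_0a-2\epsilon$.*

*(ii) Every threshold rule $b$ of $\chi$ has $Db\ge-4\epsilon$.*

### 4.4 The proposed learner

For $j\ge1$, let $\ell_j=\lceil100e^{\sqrt j}\rceil$, and define $\epsilon_j,m_j,k_j$ by (5). Put
$$t_j=\lceil j^{3/2}e^{2\sqrt j}\rceil,\qquad r_j=\sum_{i\ge j}\epsilon_i,\qquad\theta_j=\prod_{i>j}(1-3\epsilon_i).$$
We use the formulas for $t_j$ and $\theta_j$ at $j=0$ as well.

The learner $\Psi^*$ reads the observations in order and works in stages. It keeps an incumbent, indexed by $i(j)$. Initially $i(0)=0$, the score $\psi^{(0)}$ is constant, $\gamma_0=1/4$, and $\mathcal A_0=\{0,1\}$.

Stage $j$ adds the next $t_j-t_{j-1}$ observations to a training set. It then reads further observations until it has seen $4m_j$ cases and $4m_j$ controls. It arranges the first $4m_j$ of each into four batches of $m_j$ pairs, and performs three steps.

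1. **Train.** Apply $\widehat\Psi$ to the $t_j$ training observations, obtaining $f_j$. Each subject $X$ in the first batch defines a threshold rule (1) of $f_j$, with $c=f_j(X)$ and $t$ uniform. Form $\mathcal A_j$ by adding these rules to $\mathcal A_{j-1}$. If stage $j-1$ produced a score $\xi_{j-1}$, add its arc rules too.

2. **Combine.** On the second batch, let $\hat a$ maximize the empirical contrast $\widehat Da$ over $\mathcal A_j$, and let $\hat d_j$ be the maximum. Use the same batch to construct $\chi$ from Lemma 3.

3. **Update.** Check whether
$$\gamma_{i(j-1)}\,\hat d_j\ge20r_j+18\epsilon_j.\tag{6}$$
If not, set $i(j)=i(j-1)$. If so, set $i(j)=j$, $\gamma_j=20r_j/\hat d_j$ and $\kappa=16\epsilon_j/\hat d_j$. Define $\xi_j(x)$ to equal $1$ with probability $\kappa\hat a(x)$, to equal $k_j$ with probability $\kappa\{1-\hat a(x)\}$, and to equal $\chi(x)+1$ otherwise. Safeguard $\xi_j$ using the third batch and one case from the fourth. Pad the result to $I(\gamma_j)$ and call it $\psi^{(j)}$.

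Suppose that $n$ observations suffice to complete exactly $j$ stages. Then $\psi_n^*$ equals $\psi^{(i(j))}$ with probability $\theta_j$, and is constant otherwise. The construction calls $\widehat\Psi$ only $O(\log^2n)$ times, and uses no knowledge of $P$ or of the metric.

**Theorem 1.** *Let $\widehat\Psi$ be any learner, and let $P$ be any distribution with $0<g<1$.*

*(a) For every regular metric and every $n\ge0$,*
$$E\Phi_{\psi^*_{n+1}}\ \ge\ E\Phi_{\psi^*_n}\ \ge\ \Phi_\circ .$$

*(b) There is a constant $C$, depending only on $g$, with the following property. For each $n\ge C$ there is an integer $n'$, depending only on $n$ and $g$, such that $n(1-C/\log n)\le n'\le n$ and*
$$EG^\pi_{\psi^*_n}(u)\ \ge\ EG^\pi_{\psi_{n'}}(u)-\frac{C\log^{5/2}n}{\sqrt n\,\min(u,1-u)}$$
*for all $\pi\in[0,1]$ and $u\in(0,1)$.*

The proof is in Appendix C. Combining part (a) with (3) gives the consequence for cross-validation. The second assertion below follows by telescoping.

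**Corollary 1.** *For $\Psi^*$, every regular metric and every choice of folds independent of the data, $E\phi_{n,\mathrm{cv}}\le E\phi_n$. If all folds contain at most $h$ observations, then*
$$\sum_{n\ge2}|E\phi_n-E\phi_{n,\mathrm{cv}}|\le h\,(\sup_\psi\Phi_\psi-\Phi_\circ).$$

**Corollary 2.** *On $\mathcal X=\mathbb R^d$, there is a learner with randomized scores that is monotone for all regular metrics and has the following property. Under every $P$ and for every $\rho\in(0,1)$, its specificity at sensitivity $1-\rho$ converges in mean to the best attainable by any rule.*

**Proposition 2.** *Suppose that some transformation of learners satisfies Theorem 1(a). Suppose that it also satisfies (b) at $g=u=1/2$ and $\pi=1$, with the error term replaced by a sequence $e_n$ that does not depend on the learner or on $P$. Then $\max(e_n,e_{2n})\ge c\,n^{-1/2}$ for all large $n$, where $c>0$ is universal.*

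Corollary 2 and Proposition 2 are proved in Appendix D.

## 5 Examples

By (2), each gain $G^\pi_\psi(u)$ satisfies (M1). Any bounded, nondecreasing, convex function of a gain that is differentiable at zero is therefore regular. Monotonicity also passes to averages of regular metrics with a common bound.

### 5.1 Area under the ROC curve

With ties counted as one half, the AUC equals $1/2+\int_0^1G^1_\psi(u)\,du$, which is regular. The same holds for partial areas over any range of sensitivities or specificities. Truncating the error in Theorem 1(b) at one and integrating bounds the loss in AUC by $O(n^{-1/2}\log^{7/2}n)$.

Corollary 1 extends here to the ordinary CV estimator. Assign the value $1/2$ to a validation fold that lacks one of the classes. The expected empirical AUC in fold $k$ is then a convex combination of $1/2$ and $V(n-n_k)$. For $\Psi^*$, both are at most $V(n)$. The estimator therefore has no upward bias for the expected AUC of the final score, for any $n$, $K$ or $P$.

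### 5.2 Sensitivity-constrained rate of negative prediction

The metric $\rho+(1-g)G^1_\psi(\rho)$ is regular. It agrees with the SCRNP of Benkeser et al. (2020) when the score has a continuous distribution and a unique $\rho$-quantile among cases. A single learner is thus monotone for SCRNP at all sensitivities, although by Proposition 1 no consistent selector is monotone at even one.

The positive predictive value at sensitivity $1-\rho$ is
$$\frac{g(1-\rho)}{1-\rho-(1-g)G^1_\psi(\rho)}.$$
This is increasing and convex in the gain, so it is regular. Averaging over $\rho$ shows that the expected area under the precision–recall curve is also nondecreasing.

### 5.3 Additional examples

Taking $\pi=0$ gives sensitivity at a fixed specificity. Taking $\pi=g$ gives the proportion of cases found in a fixed top fraction of the population.

The Youden index, the $F_1$ score and the net benefit, each evaluated at its best threshold, satisfy (M1). For the constant score, each is maximized by one of the rules $0$ and $1$. Every score has these two threshold rules, so (M2) holds with $\mu=0$.

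## 6 Discussion

The belief that refitting on the full sample does no harm can be made true in expectation for the main ROC-based metrics simultaneously. Doing so requires a change to the learner, but the asymptotic cost is nearly the smallest possible. Proposition 1 shows that for SCRNP the change must go beyond model selection, however well the metric is estimated.

The result has limitations. Its constants are very large: at the sample sizes of typical clinical studies, $\Psi^*$ returns the constant score. It concerns expected performance and promises no improvement on each data set. The scores are randomized and need not be calibrated probabilities. Corollary 1 does not address folds stratified by outcome, and for SCRNP it concerns the CV target, whose estimation remains a separate problem. Finally, (M2) excludes metrics that are strictly concave in the gain, such as negative predictive value at a fixed sensitivity. We do not know whether randomization can be avoided.

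## Appendix A. Proof of Proposition 1

Let $B_0$ be smooth, supported in $[-1,1]$, and equal to one near zero. Put $B(x)=B_0\{(x-\rho)/h\}$. Take $g=1/2$, and give cases and controls the distribution functions
$$F_1(x)=x+sB(x),\qquad F_0(x)=x+\{t+\sin(x-\rho)-(x-\rho)\}B(x).$$
At $t=0$, the derivative of $F_0$ is $1+O(h^2)$. Fix $h$ small enough that this derivative is positive and the support of $B$ lies in $(0,1)$. If $\rho\ne1/2$, require also that the support exclude $1-\rho$. For $(s,t)$ in a small open square about the origin, we obtain distributions $P_{s,t}$ that are affine in $(s,t)$.

The $\rho$-quantile among cases is $\rho-s$. The score $x$ therefore has $G^1(\rho)=t-\sin s$. The score $-x$ has gain zero if $\rho\ne1/2$, and the opposite gain if $\rho=1/2$. Hence
$$V(n)=\rho+\tfrac12\,q_n(s,t)\,(t-\sin s).$$
Here $q_n$ is the probability of selecting $x$, less that of selecting $-x$ when $\rho=1/2$. It is a polynomial in $(s,t)$.

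Suppose that (3) is nonnegative throughout the square. Then the polynomial $q_n-K^{-1}\sum_kq_{n-n_k}$ is nonnegative above the curve $t=\sin s$ and nonpositive below it. It therefore vanishes on an arc of the curve, and by analyticity on the whole curve. Each line $t=t_0\in(-1,1)$ meets the curve infinitely often, so the polynomial is identically zero.

If this holds for all $n>n_0$, then by induction every $q_n$ is a convex combination of $q_0,\dots,q_{n_0}$. The $q_n$ are then uniformly Lipschitz on the square. Consistency requires them to converge to $1$ above the curve, and to $0$ or $-1$ below it. This is a contradiction. ∎

## Appendix B. Proofs of the lemmas

Under (5) we have $k^2\le m\le\ell^4$, and so $m\epsilon^2\ge40\log m$. Put $\delta=\exp(-m\epsilon^2/2)\le m^{-20}$.

We use the inequality of Hoeffding (1963) in its martingale form. For adapted variables $Z_1,\dots,Z_m\in[-1,1]$, the probability that $\sum_iZ_i$ exceeds the sum of the conditional means by $mx$ is at most $\exp(-mx^2/2)$. The same bound holds in the other direction.

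### B.1 Proof of Lemma 1

Fix $\pi$ and $u$. Let $F$ be the distribution function of $\zeta(X)$ for $X\sim Q_\pi$; it is continuous. First suppose that the cut $Z$ is drawn from $F$.

For any fixed $z$, the $F$-mass of the arc from $Z$ to $z$ is almost surely $\{F(z)-F(Z)\}\bmod1$, which is uniform. A threshold rule $b$ of $\zeta^Z$ with $Q_\pi b=u$ declares the value $z$ negative if this mass is below $u$, and positive if it is above $u$. Every $z$ is thus negative with probability $u$. Integrating over either class gives $EQ_0b=EQ_1b=u$, so the expected gain is zero.

With probability $\alpha$, this cut is uniform on the buffer. Otherwise it is distributed as $\psi(X)+U$ with $X\sim Q_\pi$. The latter cut therefore has expected gain $-\alpha T^\pi(u)/(1-\alpha)$.

Replacing $Q_\pi$ by $Q_1$ changes the law of the cut by at most $\Delta$ in total variation. All the gains involved lie in $[-\Delta,\Delta]$. Hence
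$$EG^\pi_{\psi^-}(u)\ge-\frac{\alpha}{1-\alpha}T^\pi(u)-2\Delta^2 .$$
The lemma follows from $EG^\pi_R=E(W_+)T^\pi+p_-EG^\pi_{\psi^-}$ and $p_-=E(W_-)(1-\alpha)/\alpha$. ∎

### B.2 Proof of Lemma 2

Fix $\pi$ and suppress it. Let $h_c=\mathrm{pr}(S^0_1=c)-\mathrm{pr}(S^1_1=c)$. The total variation distance for $\xi$ is $\Delta=\frac12\sum_c|h_c|$.

*The side branch.* Condition on $c$ and $\sigma$. The weight has mean $h_c$, and the total variation distance for $\xi'$ is $\beta|h_c|$. On $(0,1)$, the gain of $\xi'$ is a tent function with signed height $\beta h_c$. Thus $h_cG_{\xi'}(v)\ge\beta h_c^2\,\omega(v)$. By (4) with $\alpha=1/2$,
$$h_cT(u)=\frac{h_c}2\int_{[2u-1,\,2u]\cap[0,1]}G_{\xi'}(v)\,dv\ge\frac{\beta h_c^2\,\omega(u)^2}{4}.$$

Write $\omega=\omega(u)$. By Lemma 1 and (4), the expected gain after padding is at least $\beta h_c^2\{(\omega-\sigma)^2/4-2\beta\}$ when $\sigma\le\omega$. It is zero when $\sigma>\omega$. Averaging over $\sigma$ gives at least
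$$2h_c^2\int_0^\omega\left\{\frac{\sigma^2(\omega-\sigma)^2}{400}-\frac{\sigma^4}{5000}\right\}d\sigma=2h_c^2\omega^5\left(\frac1{12000}-\frac1{25000}\right)\ge10^{-5}h_c^2\omega^5 .$$
Also $k^{-1}\sum_ch_c^2\ge(2\Delta/k)^2\ge\epsilon^2\Delta^2$. The side branch thus makes a nonnegative contribution at every $u$. When $\omega(u)\ge\epsilon$, its contribution, including the branch probability, is at least
$$10^{-5}\epsilon^8\Delta^2\ge\epsilon^{11}\Delta^2\ge6m\delta\Delta^2.\tag{7}$$

*The main branch.* Let $W=\varphi-\bar\varphi$, $w=EW$ and $T=EG_{\xi^+}$, so that $|T|\le\Delta$. Under random swaps, $\widehat D_1$ is an average of independent symmetric terms. Hence $\bar\varphi\le\delta$ for every data set. The weight is therefore admissible, and $p_-\le\delta/\epsilon\le m\delta$. We claim that
$$wT(u)\ge-4m\delta\Delta^2.\tag{8}$$

If $D_c\ge\epsilon$ for all $c<k$, then $T\ge0$ and $\Delta\ge\epsilon\ge1/m$. Since $w\ge-\delta$, the claim follows.

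Suppose instead that $D_c<\epsilon$ for some $c<k$. Condition on any one pair. For $\varphi$ to equal one, the other $m-1$ terms of $m\widehat D_c$ must exceed their mean by at least $2m\epsilon-1\ge m\epsilon$. This has probability at most $\delta$, so the conditional mean of $|W|$ is at most $2\delta$.

Now generate each of the $2m$ values independently as follows. With probability $1-\Delta$, draw it from the normalized common part of the two class laws. Otherwise, draw it from the residual law of its class. If all draws are common, the values are exchangeable and $W$ has conditional mean zero. A union bound over the residual draws gives $|w|\le2m\Delta\cdot2\delta$. This proves (8).

By Lemma 1, the main branch contributes at least $-6m\delta\Delta^2$. Because of the padding, it contributes zero when $\omega(u)<\epsilon$. Together with (7), this proves (i).

*Part (ii).* If all $D_c\ge4\epsilon$, then $T\ge0$ and $w\ge1-k\delta\ge1-\epsilon$. The padded $\xi^+$ is returned with probability at least $(1-\epsilon)w\ge1-2\epsilon$, independently of its cut. Remove the component $(1-2\epsilon)\Pi^+$ from the law. In the bound of Lemma 1, the remaining coefficient of $T$ is nonnegative, and (7) absorbs the term $2p_-\Delta^2$. The remainder is therefore safe.

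*Part (iii).* A threshold rule of a rotated score corresponds to an arc of the circle. Let $y_0$ be the fraction of the buffer in this arc, and $y_c$ the fraction of the cell $[c,c+1)$. The rule equals
$$\alpha y_0+(1-\alpha)\int_0^1\mathrm{pr}\{y_{\xi(x)}>v\}\,dv .$$
Each set $\{c\ge1:y_c>v\}$ is cyclically consecutive, so the rule lies in the stated hull. The same argument applies to $\xi'$, whose arc rules lie in the hull of those of $\xi$. Padding only mixes rules with constants. ∎

### B.3 Proof of Lemma 3

Put $L_\vartheta(a)=\vartheta Q_0a-(1-\vartheta)Q_1a$ and $\vartheta_c=c/\ell$. We process the pairs $(X^0_i,X^1_i)$ in order. In round $i$ we hold a probability vector $q_i$ on the indices $(c,a)$, where $1\le c<\ell$ and $a\in\mathcal A$. There are at most $m^3$ indices.

For each $x$, choose $0\le b_{i,1}(x)\le\dots\le b_{i,\ell-1}(x)\le1$ such that
$$\sum_{c,a}q_i(c,a)(\vartheta_c-y)\{a(x)-b_{i,c}(x)\}\le0\quad\text{for all }y\in[0,1].\tag{9}$$
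For any fixed $y$, the choice $b_{i,c}=1\{\vartheta_c>y\}$ makes every summand nonpositive. The minimax theorem therefore supplies one choice that works for all $y$. We take the solution of least norm, which is measurable in $x$.

Define
$$z_i(c,a)=\vartheta_c(a-b_{i,c})(X^0_i)-(1-\vartheta_c)(a-b_{i,c})(X^1_i)\in[-1,1],$$
and use the exponential weights $q_i\propto\exp(\frac\epsilon2\sum_{i'<i}z_{i'})$ of Freund and Schapire (1997). By (9), $\sum_{c,a}q_iz_i\le0$. Hoeffding's lemma then shows that the normalizing sum grows by a factor of at most $e^{\epsilon^2/8}$ per round. Consequently, for every index,
$$\frac1m\sum_iz_i(c,a)\le\frac{6\log m}{m\epsilon}+\frac\epsilon4\le\frac\epsilon2 .$$

Let $b_c=m^{-1}\sum_ib_{i,c}$, with $b_0=0$ and $b_\ell=1$. Define $\chi$ by $\mathrm{pr}\{\chi(x)\le c\}=b_c(x)$. The conditional mean of $z_i(c,a)$ is $L_{\vartheta_c}(a)-L_{\vartheta_c}(b_{i,c})$. Hence, except with probability $m^3e^{-m\epsilon^2/8}\le m^{-2}$,
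$$L_{\vartheta_c}(a)-L_{\vartheta_c}(b_c)\le\epsilon$$
for all indices. The inequality is trivial at $c=0$ and $c=\ell$, and it extends to $\operatorname{conv}\mathcal A$ by linearity.

Any threshold rule $b$ of $\chi$ is a convex combination of some $b_{c-1}$ and $b_c$. Let $\vartheta\in(0,1)$ be the midpoint of $\vartheta_{c-1}$ and $\vartheta_c$. Differences of $L_\vartheta$ between two rules are 2-Lipschitz in $\vartheta$. Thus $L_\vartheta(a)-L_\vartheta(b)\le2\epsilon$ for all $a\in\operatorname{conv}\mathcal A$. It follows that
$$Q_1b=Q_1a+2\epsilon\quad\Longrightarrow\quad Q_0b\ge Q_0a-2\epsilon .$$
This gives (i), where we take $b=1$ if $Q_1a+2\epsilon>1$. For (ii), apply the implication to the constant rule $a=Q_1b-2\epsilon$. If $Q_1b<2\epsilon$, then (ii) is immediate. ∎

## Appendix C. Proof of Theorem 1

**Step 1: reduction to stages.** Generate the data from independent sources: a sequence of training observations, a sequence of labels for the remaining observations, and a sequence of predictors for each class and stage. This construction produces independent draws from $P$, because the role of each observation is decided before it is read.

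The number $J_n$ of completed stages depends only on the label sequence and is nondecreasing in $n$. The scores produced by the stages do not depend on that sequence. Let $V_j$ be the expected value of $\Phi-\Phi_\circ$ for the output after $j$ stages. Then
$$E\Phi_{\psi^*_n}=\Phi_\circ+EV_{J_n},\qquad V_0=0.\tag{10}$$

Let $\mathcal F_j$ be generated by all the fits $f_1,f_2,\dots$ and by steps 1 and 2 of the first $j$ stages. The inputs to the safeguards are used nowhere else, and later stages never inspect their outputs. For an updating stage $i$, put
$$v_i=E(\Phi_{\psi^{(i)}}\mid\mathcal F_i)-\Phi_\circ ,$$
and let $v_0=0$. Lemma 2(i) and (M2) give $v_i\ge0$ always. Moreover, $V_j=\theta_jEv_{i(j)}$.

**Step 2: good stages.** We have $|\mathcal A_j|\le2+3jm_j\le m_j^2$. Call stage $j$ *good* if the following hold.

- When the sampled threshold rules of $f_j$ are put in order together with $0$ and $1$, consecutive rules differ by at most $\epsilon_j$ under both $Q_0$ and $Q_1$.
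- $|\widehat Da-Da|\le\epsilon_j$ for all $a\in\mathcal A_j$.
- The conclusions of Lemma 3 hold.

The rules sampled from class $y$ have independent uniform $Q_y$-masses. The first condition therefore fails with probability at most $2(m_j+1)(1-\epsilon_j)^{m_j}$. The second fails with probability at most $2m_j^{-18}$, and the third with probability at most $m_j^{-2}$. Thus
$$\mathrm{pr}(\text{stage }j\text{ is not good}\mid\mathcal F_{j-1})\le3m_j^{-2}\le\epsilon_j^2.\tag{11}$$

**Step 3: what a good update covers.** Let $\mathcal C=\operatorname{conv}\mathcal A_j$. For $I=[p,p']$, put $\mathcal C_I=\{p+(p'-p)a:a\in\mathcal C\}$. Because $\mathcal C$ is convex and contains the constants, $\mathcal C_I$ increases with $I$. If $\psi$ covers $a$, then $\psi_I$ covers $p+(p'-p)a$. Hence, for $\lambda+\lambda'<1/2$,
$$\psi\text{ covers }\mathcal C_{I(\lambda)}\ \text{ and }\ I\supset I(\lambda')\quad\Longrightarrow\quad\psi_I\text{ covers }\mathcal C_{I(\lambda+\lambda')}.\tag{12}$$

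Suppose that stage $j$ updates. Write $\epsilon=\epsilon_j$ and $\lambda_j=(20r_j+18\epsilon)/\hat d_j$. By (6) and induction,
$$\gamma_j\le\lambda_j\le\gamma_{i(j-1)}\le1/4 .$$
In particular, $\kappa<1$ and $\hat d_j\ge2\epsilon$.

Suppose also that the stage is good. Then $D\hat a\ge\hat d_j/2$, and so $\kappa D\hat a\ge8\epsilon$. For every threshold rule $b$ of $\chi$, the rule $\kappa\hat a+(1-\kappa)b$ is a threshold rule of $\xi_j$. Its contrast is at least $4\epsilon$, by Lemma 3(ii). These rules include all those that define the $D_c$, so Lemma 2(ii) applies to $\xi_j$. Also, all gains of $\xi_j$ are nonnegative.

Put $p=\kappa Q_1\hat a+2\epsilon$. Then $p\le\kappa Q_0\hat a-2\epsilon\le\kappa$. By Lemma 3(i), $\xi_j$ covers $p+(1-\kappa)a$ for each $a\in\mathcal C$. It therefore covers $\mathcal C_{I(\kappa)}$.

Let $\Pi_j^+$ be the law $\Pi^+$ of Lemma 2, padded further to $I(\gamma_j)$. Apply (12) to the buffer and to the two paddings. Since $\kappa+2\epsilon+\gamma_j\le\lambda_j$, we conclude that
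$$\text{every score drawn from }\Pi_j^+\text{ covers }\mathcal C_{I(\lambda_j)}\text{ and all constant rules.}\tag{13}$$
Lemma 2(ii) and (M2) also give
$$v_j\ge(1-2\epsilon_j)\,(E_{\Pi_j^+}\Phi-\Phi_\circ).\tag{14}$$

**Step 4: part (a).** Let $i=i(j-1)$. If $i\ge1$, the arc rules of $\xi_i$ belong to $\mathcal A_j$. By Lemma 2(iii), every threshold rule of every realization of $\psi^{(i)}$ is then constant or lies in $\mathcal C_{I(\gamma_i)}$. The same is trivially true if $i=0$.

At a good update, $\mathcal C_{I(\gamma_i)}\subset\mathcal C_{I(\lambda_j)}$. By (13), every score drawn from $\Pi_j^+$ dominates every realization of $\psi^{(i)}$. Now (M1) and (14) yield
$$v_{i(j)}\ge(1-2\epsilon_j)\,v_{i(j-1)}.$$
This inequality also holds when there is no update. At a stage that is not good, we still have $v_{i(j)}\ge0$. By (11),
$$E(v_{i(j)}\mid\mathcal F_{j-1})\ge(1-\epsilon_j^2)(1-2\epsilon_j)\,v_{i(j-1)}\ge(1-3\epsilon_j)\,v_{i(j-1)}.$$
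Since $\theta_j(1-3\epsilon_j)=\theta_{j-1}$, we obtain $V_j\ge V_{j-1}$. Part (a) follows from (10).

**Step 5: the loss after $j$ stages.** Now take $\Phi_\psi=G^\pi_\psi(u)$ and write $\omega=\omega(u)$. Let $d_j=\max_{a\in\mathcal A_j}Da$, which is nondecreasing in $j$. At a good stage, $|\hat d_j-d_j|\le\epsilon_j$.

The threshold rule attaining $G^\pi_{f_j}(u)$ lies between two consecutive rules in the ordering of Step 2. At a good stage, interpolating between them gives $a\in\mathcal C$ with
$$Q_\pi a=u,\qquad G^\pi_{f_j}(u)-2\epsilon_j\le Da\le d_j .$$
We bound the deficit $G^\pi_{f_j}(u)-v_{i(j)}$ in three cases.

*The stage is not good.* The deficit is at most one, and this case has probability at most $\epsilon_j^2$.

*The stage is good and updates.* If $\lambda_j<\omega$, the rule $(1-\lambda_j/\omega)a+(\lambda_j/\omega)u$ has $Q_\pi$-mass $u$ and lies in $\mathcal C_{I(\lambda_j)}$. By (2) and (13), each score drawn from $\Pi^+_j$ has gain at least $Da-\lambda_jd_j/\omega$. If $\lambda_j\ge\omega$, this bound holds because the gain is nonnegative. Since $\lambda_jd_j\le2\lambda_j\hat d_j\le76r_j$, (14) bounds the deficit by $4\epsilon_j+76r_j/\omega$.

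*The stage is good and does not update.* Let $i=i(j-1)$. Because (6) fails, the deficit is at most
$$\hat d_j+3\epsilon_j\le38r_j/\gamma_i+3\epsilon_j .$$
If $i=0$, this is at most $155r_j$. If $i\ge1$, then stage $i$ cannot have been good. For otherwise $\hat d_j\ge\hat d_i-2\epsilon_i$, and
$$\gamma_i\hat d_j\ge20r_i-\epsilon_i/2\ge20r_j+18\epsilon_j,$$
which is (6). Finally, $\gamma_i\ge20\epsilon_i$. By (11), the terms $38r_j/\gamma_i$ with $i\ge1$ contribute at most $\sum_{i<j}\epsilon_i^2\cdot2r_j/\epsilon_i\le2r_1r_j$ to the expected deficit.

Combining the cases and using $\theta_j\ge1-3r_j$, we find a universal constant $C_0$ such that
$$V_j\ge EG^\pi_{\psi_{t_j}}(u)-C_0r_j/\omega.\tag{15}$$

**Step 6: part (b).** Let $s_j=4\sum_{i\le j}m_i$ and $g_y=\mathrm{pr}(Y=y)$. For either class $y$, sum over $i\le j$ the waiting times in stage $i$ for $4m_i$ subjects of that class. The sum is negative binomial, with mean $s_j/g_y$ and variance at most $s_j/g_y^2$. By Chebyshev's inequality, $\mathrm{pr}(J_n<j)\le2/s_j$ whenever
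$$n\ge t_j+\frac{2s_j}{g(1-g)}.$$
Take the largest such $j$, and set $n'=t_j$. The $V_i$ are nondecreasing and lie in $[0,1]$, so (10) gives $EG^\pi_{\psi^*_n}(u)\ge V_j-2/s_j$.

Comparison with integrals shows that
$$s_j=O(t_j/\sqrt j),\qquad t_{j+1}/t_j=1+O(1/\sqrt j),\qquad r_j=O(\sqrt j\,e^{-\sqrt j})=O(j^{5/4}t_j^{-1/2}).$$
Thus, with constants depending only on $g$, we have $\sqrt j\asymp\log n$, $n'=n\{1-O(1/\log n)\}$ and $r_j=O(n^{-1/2}\log^{5/2}n)$. Since $2/s_j\le r_j$, part (b) follows from (15). ∎

## Appendix D. Consistency and the lower bound

**Proof of Corollary 2.** Stone (1977) showed that there are estimators $\hat\eta_n$ of $\eta(x)=\mathrm{pr}(Y=1\mid X=x)$ for which $e=Q_g|\hat\eta_n-\eta|$ tends to zero in mean under every distribution on $\mathbb R^d\times\{0,1\}$. Take such an estimator as $\widehat\Psi$.

Let $N(\rho)=\sup\{Q_0a:Q_1a=\rho\}$. This function is concave, and hence continuous on $(0,1)$. Fix $\rho'<\rho$ and a rule $a$ with $Q_1a=\rho'$.

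Let $b$ be a threshold rule of $\hat\eta_n$ with $Q_gb=Q_ga$. It minimizes $Q_g(\hat\eta_nb)$ among rules of this mass. Therefore $g(Q_1b-Q_1a)=Q_g\{\eta(b-a)\}\le e$, and consequently $(1-g)(Q_0b-Q_0a)\ge-e$. Once $e\le g(\rho-\rho')$, it follows that
$$\rho+G^1_{\hat\eta_n}(\rho)\ge Q_0a-e/(1-g).$$
Let $n\to\infty$, optimize over $a$, and let $\rho'\uparrow\rho$. The expected specificity of $\hat\eta_n$ then tends to $N(\rho)$, and by Theorem 1(b) so does that of $\psi_n^*$. No score exceeds $N(\rho)$, so the convergence is in mean. ∎

**Proof of Proposition 2.** Let $\mathcal X=\{0,1\}$, let $Q_1$ be uniform, and let $Q_0\{0\}=1/2\pm h$. Any fixed score has opposite values of $G^1(1/2)$ under the two distributions, of absolute value at most $h$. The score $x$ has gain $h$ under one distribution, and $-x$ has gain $h$ under the other.

For large $n$, the sizes $n'$ and $(2n)'$ differ. Let $\widehat\Psi$ return $x$ at the first and $-x$ at the second. By (a) and (b), the transformed learner at size $2n$ has expected gain at least $h-\max(e_n,e_{2n})$ under both distributions.

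The Kullback–Leibler divergence between the two sample laws is $O(nh^2)$. Take $h$ to be a small enough universal multiple of $n^{-1/2}$ that their total variation distance is at most $1/2$. The two expected gains then sum to at most $h$. Hence $\max(e_n,e_{2n})\ge h/2$. ∎
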